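# RLS Recovery with Weights Tuned to the Measuring Matrix: The Exact Threshold of Weighted ℓ₁ Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—The weights of an asymmetric penalty are usually tuned to the ensemble of the measuring matrix, although the decoder knows the matrix itself. This paper determines what this knowledge is worth in noiseless weighted $\ell_1$ recovery of real signals. The samples are independent and form finitely many blocks, each with its own sparsity factor in $(0,1)$, and the row space of the matrix is uniformly distributed. We prove that the best matrix-dependent weights have a sharp threshold in the compression ratio, given by a scalar system with two Gaussian noise terms. It lies strictly below the threshold of optimal fixed weights if and only if positive and negative samples are unequally likely in some block. A tuning strategy based on alternating projections attains it. For i.i.d. non-negative signals, the threshold equals the Donoho–Tanner threshold of sign-constrained recovery when the latter is at least $1/2$. Otherwise it lies strictly between the two Donoho–Tanner curves.

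## I. Introduction

Many tasks in signal processing require estimating a vector $\boldsymbol x\in\mathbb R^N$ from $M<N$ observations
$$\boldsymbol y=\mathbf A\boldsymbol x+\boldsymbol z,\qquad \boldsymbol z\sim\mathcal N(0,\sigma^2\mathbf I_M).\tag{1}$$
When the sparsity of the signal varies over time, a standard choice is Regularized Least Squares (RLS) with the asymmetric penalty
$$\hat{\boldsymbol x}\in\operatorname*{argmin}_{\boldsymbol v}\ \frac1\lambda\|\boldsymbol y-\mathbf A\boldsymbol v\|^2+\sum_{n=1}^Nw_n|v_n|.\tag{2}$$

Bereyhi, Sedaghat and Müller [1] proposed to tune such weights through a decoupled scalar system, derived by the replica method. Their weights depend on the priors and on the limiting spectrum of $\mathbf A$. In the noiseless case, the best fixed weights are well understood [2]–[6], and their threshold is an average of Donoho–Tanner thresholds [7]. The limits for general convex penalties in [8], [9] also concern penalties chosen independently of the matrix. Reweighting schemes [10] adapt the weights to $\boldsymbol y$, and so solve several problems for each signal.

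There is a natural possibility between these two. One matrix typically measures many signals, so the $N$ weights can be tuned once to the matrix at hand. The weights then depend on $\mathbf A$, and the usual decoupled system no longer describes them.

### Contributions

For real-valued, noiseless weighted $\ell_1$ recovery, this paper (*i*) derives the exact threshold of the best matrix-dependent weights, with a converse that covers all non-negative weights, (*ii*) shows that it beats the best fixed weights exactly when the signs of the samples are unbalanced, and (*iii*) gives a tuning strategy that attains it. In particular, an asymmetric penalty can help even when the samples are identically distributed. We are not aware of an earlier determination of this threshold.

The proofs do not use the replica method. We apply Gordon's comparison inequality [11], [12] after conditioning on a short iteration. Such conditioning goes back to Bolthausen [13], and Celentano [14] combined it with Gaussian comparison. To treat all weights at once, we use Blackwell's approachability argument [15].

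## II. Problem Formulation

Let $\mathbf A\in\mathbb R^{M\times N}$ have rank $M$, with $M/N\to\rho\in(0,1)$. Its row space $\mathcal R$ is assumed uniformly distributed. This holds for i.i.d. Gaussian matrices, and more generally whenever $\mathbf A^{\mathsf T}\mathbf A$ is orthogonally invariant. The null space is $\mathcal Z=\mathcal R^\perp$.

We write $\Pi_{\mathcal K}$ for Euclidean projection onto a closed convex set $\mathcal K$, and $t^+=\max\{t,0\}$. The abbreviation w.h.p. means with probability tending to one as $N\to\infty$.

### A. Signal Model

As in [1], the indices are partitioned into a fixed number $J$ of blocks, and $j(n)$ is the block containing $n$. Block $j$ holds an asymptotic fraction $\pi_j>0$ of the indices. The samples are independent of each other and of $\mathbf A$. In block $j$,
$$\Pr\{x_n>0\}=p_j,\qquad \Pr\{x_n<0\}=q_j,\qquad \mu_j:=p_j+q_j\in(0,1).$$
The amplitudes are arbitrary. We set $\bar\mu=\sum_j\pi_j\mu_j$, and call block $j$ *one-signed* if $p_jq_j=0$.

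### B. Asymmetric RLS Recovery

Without noise, the limit $\lambda\downarrow0$ of (2) minimizes $\sum_nw_n|v_n|$ subject to $\mathbf A\boldsymbol v=\mathbf A\boldsymbol x$. We say that $\boldsymbol w\in[0,\infty)^N$ *recovers* $\boldsymbol x$ if $\boldsymbol x$ is the unique minimizer.

Let $\partial(x)=\{\operatorname{sgn}x\}$ for $x\ne0$ and $\partial(0)=[-1,1]$, and put $\gamma(x,d)=\max_{s\in\partial(x)}sd$. The penalty is piecewise linear, so recovery is equivalent to
$$\Phi(\boldsymbol d):=\sum_nw_n\gamma(x_n,d_n)>0\quad\text{for all }\boldsymbol d\in\mathcal Z\setminus\{0\}.\tag{3}$$
Condition (3) says that $0$ is interior to the projection of the box $\prod_nw_n\partial(x_n)$ onto $\mathcal Z$. Hence $\mathcal R$ contains a point in the relative interior of this box, which we call a *certificate*. It also follows from (3) that at most $M$ weights vanish.

We ask two questions. (a) If $\boldsymbol w$ may depend on $\mathbf A$, but not on the signal, how small can $\rho$ be? (b) How can weights attaining this limit be found?

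## III. Asymptotics via Two-Level Decoupling

### A. Asymptotic Characterization

The decoupled system consists of a random block index $j\sim\pi$, a sign $X\in\{1,-1,0\}$ with conditional probabilities $p_j,q_j,1-\mu_j$, and two standard Gaussians $G_0,G_1$, independent of each other and of $(j,X)$. For a square-integrable function $Y$ of these variables, write
$$\|Y\|^2=\mathbb EY^2,\qquad Y_0=\mathbb E_0Y:=\mathbb E[Y\mid j,G_0],\qquad Y_1=Y-Y_0.$$

Let $\mathcal S$ be the convex cone of square-integrable $S$ such that $S\in W\partial(X)$ for some weight $W=W(j,G_0)\ge0$. Call $\rho$ *feasible* if some $S\in\mathcal S$ satisfies
$$\mathbb E[G_0S_0]>\sqrt{1-\rho}\,\|S_0\|\quad\text{and}\quad\mathbb E[G_1S_1]>\sqrt{1-\rho}\,\|S_1\|.\tag{4}$$
Let $\rho^\star$ be the infimum of the feasible $\rho\in(0,1)$, with $\inf\emptyset=1$.

**Theorem 1:** Consider the model of Section II.

(a) If $\rho>\rho^\star$, the strategy of Section IV computes from $\mathbf A$ weights that recover $\boldsymbol x$ w.h.p. If also the $M$ singular values of $\mathbf A$ are bounded away from zero, then (2) with these weights and $\lambda=\sigma>0$ satisfies $\|\hat{\boldsymbol x}-\boldsymbol x\|^2\le C\sigma^2N$ w.h.p., where $C$ does not depend on $\sigma$ or $N$.

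(b) If $\rho<\rho^\star$, there is an integer $k$ such that w.h.p. no $\boldsymbol w\in[0,\infty)^N$ recovers all of $k$ independent signals. Consequently, every rule that chooses $\boldsymbol w$ from $\mathbf A$ has vanishing probability of recovery.

Intuitively, $S$ is one entry of a certificate. Its mean over signals, $S_0$, and its fluctuation, $S_1$, must each fit into the row space, which gives the two conditions in (4). The noise $G_0$ is fixed once the matrix is drawn, so the weight may react to it. The noise $G_1$ changes with every signal.

For comparison, put $\psi(b)=\mathbb E[((G_1-b)^+)^2]$ and
$$\ell_j(p)=\inf_{b\ge0}\{pb^2+(1-\mu_j)\psi(b)\},$$
$$\rho_{\rm fix}=\sum_j\pi_j[\mu_j+2\ell_j(\mu_j/2)],\qquad \rho_{\rm low}=\sum_j\pi_j[\mu_j+\ell_j(p_j)+\ell_j(q_j)].$$
The number $\rho_{\rm fix}$ is the known threshold of optimal block weights [3]–[5]. Lemma 2 confirms that no fixed weights do better.

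**Theorem 2:** One has $\rho_{\rm low}\le\rho^\star\le\rho_{\rm fix}$. Moreover, $\rho^\star<\rho_{\rm fix}$ if and only if $p_j\ne q_j$ for some $j$.

**Remark 1:** These are limits on tuning the weights in (2). If the penalty itself may be changed, to have different slopes on the two half-axes or a sign constraint, then the argument of Lemma 2 gives recovery above $\rho_{\rm low}$ with fixed parameters.

### B. Properties of the Decoupled System

Let $\mathcal D$ be the convex cone of square-integrable $D$ with $\mathbb E_0\gamma(X,D)\le0$. Let $O$ be the set of one-signed blocks, and $\pi_O=\sum_{j\in O}\pi_j$.

For $\beta\in(0,1)$, minimizing a quadratic shows that
$$\mathbb E[G_1Y]>\sqrt\beta\,\|Y\|\iff\|G_1-cY\|^2<1-\beta\ \text{ for some }c>0.\tag{5}$$

**Lemma 1:**

(i) $\rho^\star\ge\rho_{\rm low}>\bar\mu$.

(ii) The threshold satisfies
$$\rho^\star\le\max\Big\{1-\frac{\pi_O}2,\ 1-\pi_O+\sum_{j\in O}\pi_j[\mu_j+\ell_j(\mu_j)]\Big\}\le1-\frac12\sum_{j\in O}\pi_j(1-\mu_j).$$

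(iii) If $\rho'\in(\bar\mu,1)$ is not feasible, there is $D\in\mathcal D$ with $D_1\ne0$ and $\mathbb E[G_iD_i]\ge\sqrt{\rho'}\|D_i\|$ for $i=0,1$.

*Proof:* (i) For $S\in\mathcal S$, put $B_\pm=W\mp S_0\ge0$. Then $S_1\in[-B_-,B_+]$, and $S_1=\pm B_\pm$ when $X=\pm1$. Therefore
$$\|G_1-S_1\|^2\ge\mathbb E\big[\mu_j+p_jB_+^2+q_jB_-^2+(1-\mu_j)(\psi(B_+)+\psi(B_-))\big]\ge\rho_{\rm low}.\tag{6}$$
Apply (5), and note that $\ell_j(p)>0$ for $p>0$.

(ii) The claim is trivial if $O$ is empty. Negating $X,G_0,G_1,S$ on a block preserves (4), so assume $q_j=0$ on $O$. Let $b_j$ attain $\ell_j(\mu_j)$, and take
$$W=1_{j\in O}(t^2G_0^++t),\qquad S=W-1_{j\in O}1_{X=0}\min\{(b_j-G_1)^+,t\}.$$
As $t\to\infty$, we have $S_0/t^2\to1_{j\in O}G_0^+$ in $L^2$. The angle between this limit and $G_0$ has cosine $\sqrt{\pi_O/2}$.

Also $S_1\to Y_1$, where $Y=1_{j\in O}(b_j-1_{X=0}(b_j-G_1)^+)$. Here $\|G_1-Y_1\|^2\le\|G_1-Y\|^2$, and the right side is the second term of the maximum. This proves the first inequality. The second follows from $\ell_j(\mu_j)\le(1-\mu_j)/2$.

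(iii) The conditions (4) at $\rho'$ define a nonempty open convex cone disjoint from $\mathcal S$. By separation, there is $D\neq0$ such that $\mathbb E[DS]$ is non-positive on $\mathcal S$ and non-negative on that cone.

Testing with $S=W(X+1_{X=0}\operatorname{sgn}D)$ for bounded $W$ gives $D\in\mathcal D$. The open cone is a product of two circular cones whose half-angles have cosine $\sqrt{1-\rho'}$. Their duals have cosine $\sqrt{\rho'}$, which gives the stated inequalities.

Suppose $D_1=0$. Then $(p_j-q_j)D_0+(1-\mu_j)|D_0|\le0$. Thus $D_0$ vanishes on blocks with $p_j,q_j<1/2$, and has a single sign on each remaining block. The remaining blocks have total mass at most $2\bar\mu$, so $\mathbb E[G_0D_0]\le\sqrt{\bar\mu}\|D_0\|$. Since $\rho'>\bar\mu$, this forces $D=0$, a contradiction. ∎

Next, let $\omega_j>0$ attain $\ell_j(\mu_j/2)$. For a standard Gaussian $Z$ independent of $(j,X)$, set
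$$S=\Pi_{\omega_j\partial(X)}Z,\qquad D=Z-S.\tag{7}$$
Stationarity in $\omega_j$ reads $\mathbb E[\gamma(X,D)\mid j]=0$. Since $SD=\omega_j\gamma(X,D)$, we obtain
$$\|D\|^2=\rho_{\rm fix},\qquad \|S\|^2=\mathbb E[ZS]=1-\rho_{\rm fix}.\tag{8}$$

**Lemma 2:** If $\rho>\rho_{\rm fix}$, the weights $\omega_{j(n)}$ recover $\boldsymbol x$ w.h.p. If $\rho<\rho_{\rm fix}$, every deterministic sequence of weights fails w.h.p.

*Proof:* Let $\boldsymbol g\sim\mathcal N(0,\mathbf I_N)$ and $\delta=N-\mathbb E_{\boldsymbol g}\operatorname{dist}^2(\boldsymbol g,\{\Phi\le0\})$. By [16, Theorem II], recovery holds w.h.p. if $(M-\delta)/\sqrt N\to\infty$, and fails w.h.p. if this ratio tends to $-\infty$.

The polar cone of $\{\Phi\le0\}$ contains $\prod_nw_n\partial(x_n)$. For $w_n=\omega_{j(n)}$, this gives $\delta\le(\rho_{\rm fix}+o_P(1))N$.

For arbitrary weights, let $r=\lceil\sqrt N\rceil$. On the $r$ indices with the largest weights, put $d_n=-\operatorname{sgn}x_n$. Elsewhere put
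$$d_n=g_n-\Pi_{\omega_{j(n)}\partial(x_n)}g_n-\epsilon\operatorname{sgn}x_n.$$
Let $w_*$ be the $r$-th largest weight and $\Sigma$ the sum of the remaining weights. The first group contributes at most $-crw_*$ to $\Phi(\boldsymbol d)$ w.h.p. The contribution of the second has mean at most $-c\Sigma$ and variance at most $Cw_*\Sigma$.

Chebyshev's inequality gives $\Phi(\boldsymbol d)\le0$ w.h.p. By (8), $\|\boldsymbol g-\boldsymbol d\|^2\le(1-\rho_{\rm fix}+3\epsilon)N$ w.h.p. Hence $\delta\ge(\rho_{\rm fix}-3\epsilon-o_P(1))N$ for every $\epsilon\in(0,1)$. ∎

*Proof of Theorem 2:* The lower bound is Lemma 1(i). The upper bound follows from Lemma 2 and Theorem 1(b), whose proof below does not use Theorem 2. If $p_j=q_j$ for all $j$, the two bounds coincide.

Otherwise, use (7) with $Z=\sqrt{\alpha_0}G_0+\sqrt{\alpha_1}G_1$, where $\alpha_0+\alpha_1=1$. The function $\|S_0\|^2-\alpha_0(1-\rho_{\rm fix})$ is continuous in $\alpha_0$. At $\alpha_0=0$ it equals $\sum_j\pi_j\omega_j^2(p_j-q_j)^2>0$. At $\alpha_0=1$ it is negative, because $S$ depends on $X$.

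Fix a zero $\alpha_0\in(0,1)$. By (8),
$$\|S_i\|^2=\alpha_i(1-\rho_{\rm fix}),\qquad \mathbb E[G_iS_i]=\sqrt{\alpha_i}(1-\rho_{\rm fix}),\qquad i=0,1.$$
So both conditions in (4) hold with equality at $\rho_{\rm fix}$. Moreover, $D_i=\sqrt{\alpha_i}G_i-S_i$ is nonzero and orthogonal to $S_i$.

Suppose $\rho_{\rm fix}$ is not feasible, and take $D'$ from Lemma 1(iii). The angles that $S_i$ and a nonzero $D_i'$ make with $G_i$ sum to at most $\pi/2$. Therefore
$$0\le\mathbb E[D_0'S_0]+\mathbb E[D_1'S_1]\le\mathbb E[\omega_j\gamma(X,D')]\le0.$$
Equality in the triangle inequality for angles gives $D_i'=c_iD_i$, with $c_0\ge0$ and $c_1>0$.

Equality in the middle forces $D'=0$ on $\{X=0,|Z|<\omega_j\}$. On this event $D=0$, so $D'=(c_0-c_1)D_0$. The event has positive probability given any $(j,G_0)$, and hence $c_0=c_1$.

It follows that $D\in\mathcal D$. Since $\mathbb E\gamma(X,D)=0$, we get $\mathbb E_0\gamma(X,D)=0$ almost surely. However,
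$$\mathbb E_0\gamma(X,D)=(p_j-q_j)\sqrt{\alpha_0}G_0-\mu_j\omega_j+(1-\mu_j)\mathbb E_0(|Z|-\omega_j)^+$$
is strictly convex in $G_0$. This contradiction shows that $\rho_{\rm fix}$ is feasible. The inequalities (4) are strict, so $\rho^\star<\rho_{\rm fix}$. ∎

We will also use *quantization*. Let $[G_i]$ be the cell containing $G_i$ in a finite partition of $\mathbb R$ into intervals. The map
$$Y\mapsto\mathbb E\big[Y\mid j,X,[G_0],[G_1]\big]$$
has finite-valued outputs and commutes with $\mathbb E_0$. It preserves $\mathcal S$ and, by Jensen's inequality, $\mathcal D$. Its output converges to $Y$ in $L^2$ along refining partitions that generate the Borel sets. In particular, $\rho^\star$ is a limit of thresholds of finite second-order cone programs.

### C. From the Decoupled System to the Matrix

In this subsection, $\mathcal F$ is either $\mathcal R$ or $\mathcal Z$. Its codimension is $(\beta+o(1))N$, with $\beta=1-\rho$ or $\beta=\rho$, respectively. The first lemma is a variant of Kashin's theorem on random sections of the $\ell_1$ ball.

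**Lemma 3:** Let $\mathcal C=\prod_n\mathcal C_n$ be independent of $\mathbf A$, where each $\mathcal C_n$ is $\{0\}$, $[0,\infty)$, $(-\infty,0]$ or $\mathbb R$. Suppose that w.h.p. the number of lines plus half the number of half-lines is at most $(\beta-\eta)N$, with $\eta>0$. Then, for some $c=c(\beta,\eta)>0$, w.h.p.
$$\sum_n\operatorname{dist}(v_n,\mathcal C_n)\ge c\sqrt N\|\boldsymbol v\|\quad\text{for all }\boldsymbol v\in\mathcal F.$$

*Proof:* Split a standard Gaussian vector into its projections onto $\mathcal C$ and onto the polar cone, and clip the entries of the latter at $\pm t$. This shows that the unit vectors with $\sum_n\operatorname{dist}(v_n,\mathcal C_n)\le c\sqrt N$ have Gaussian width at most
$$\big(\sqrt{\beta-\eta}+\sqrt{2\psi(t)}+tc\big)\sqrt N.$$
Choose $t$ large and then $c$ small, so that the bracket is less than $\sqrt\beta$. By Gordon's escape theorem [11], $\mathcal F$ misses a closed subset of the sphere with such a width w.h.p. ∎

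A *history* consists of random variables independent of $\mathbf A$, together with $o(N)$ successive *queries*. A query chooses a vector $\boldsymbol u$ from what has been seen and reveals $\Pi_{\mathcal R}\boldsymbol u$. Let $\mathcal L$ be the span of all queries and answers. It is invariant under $\Pi_{\mathcal R}$ and has dimension $o(N)$.

Given the history, $\mathcal F\cap\mathcal L^\perp$ is a uniformly distributed subspace of $\mathcal L^\perp$. This is the usual conditioning property of Haar matrices; see, e.g., [17]. It follows by induction over the queries, since a rotation fixing $\mathcal L$ pointwise changes none of the answers.

Let $\mathcal K$ be a compact convex set that is determined by the history and lies in the ball of radius $C\sqrt N$. A *witness* for $\mathcal K$ is a function $\boldsymbol v$ of the history and of a fresh $\boldsymbol g\sim\mathcal N(0,\mathbf I_N)$ such that $\boldsymbol v\in\mathcal K$ w.h.p. and, for a constant $c>0$,
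$$\|\Pi_{\mathcal L}\boldsymbol v\|=o_P(\sqrt N),\qquad\langle\boldsymbol g,\boldsymbol v\rangle\ge\sqrt{\beta N}\|\boldsymbol v\|+cN\ \text{ w.h.p.}\tag{9}$$

**Lemma 4:** Suppose $\mathcal K$ has a witness.

(i) With $T=\lceil\sqrt N\rceil$ further queries, one finds a point of $\mathcal K$ at distance $o_P(\sqrt N)$ from $\mathcal F$.

(ii) If the history contains no queries, then w.h.p. every $\boldsymbol u\in\mathcal K$ satisfies $\operatorname{dist}(\boldsymbol u,\mathcal K\cap\mathcal F)\le(12C/c)\operatorname{dist}(\boldsymbol u,\mathcal F)$.

*Proof:* Condition on the history. Represent $\mathcal F\cap\mathcal L^\perp$ as the kernel of a standard Gaussian map $\boldsymbol\Gamma:\mathcal L^\perp\to\mathbb R^r$, where $r=(\beta+o(1))N$. For $\epsilon>0$, let
$$\mathcal K'=\Pi_{\mathcal L^\perp}\{\boldsymbol u\in\mathcal K:\|\Pi_{\mathcal L}\boldsymbol u\|\le\epsilon\sqrt N\}.$$
This set is nonempty w.h.p. With an independent $\boldsymbol g'\sim\mathcal N(0,\mathbf I_r)$, Gordon's min-max inequality [11], [12] gives
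$$\Pr\Big\{\min_{\|\boldsymbol a\|=1}\max_{\boldsymbol u\in\mathcal K'}\langle\boldsymbol a,\boldsymbol\Gamma\boldsymbol u\rangle<t\Big\}\le2\Pr\Big\{\max_{\boldsymbol u\in\mathcal K'}\big(\langle\boldsymbol g,\boldsymbol u\rangle-\|\boldsymbol g'\|\|\boldsymbol u\|\big)\le t\Big\}.$$
For $t=cN/2$, the witness makes the right side vanish in probability. Thus w.h.p. the convex set $\boldsymbol\Gamma\mathcal K'$ contains the centered ball of radius $cN/2$. In particular, $\operatorname{dist}(\mathcal K,\mathcal F)\le\epsilon\sqrt N$.

For (i), iterate
$$\boldsymbol u^0=0,\qquad\boldsymbol u^{t+1}=\Pi_{\mathcal F}\Pi_{\mathcal K}\boldsymbol u^t,\tag{10}$$
and output $\Pi_{\mathcal K}\boldsymbol u^T$. This is projected gradient descent on $\frac12\operatorname{dist}^2(\cdot,\mathcal K)$, which is convex with a 1-Lipschitz gradient. Its standard rate [18, Theorem 3.1] gives
$$\operatorname{dist}^2(\boldsymbol u^T,\mathcal K)\le\operatorname{dist}^2(\mathcal K,\mathcal F)+C^2N/T.$$
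Since $\epsilon$ was arbitrary, (i) follows.

For (ii), we have $\mathcal K'=\mathcal K$, and $\|\boldsymbol\Gamma\|\le3\sqrt N$ w.h.p. Given $\boldsymbol u\in\mathcal K\setminus\mathcal F$, choose $\boldsymbol u'\in\mathcal K$ such that $\boldsymbol\Gamma\boldsymbol u'$ has length $cN/2$ and points opposite to $\boldsymbol\Gamma\boldsymbol u$. The segment from $\boldsymbol u$ to $\boldsymbol u'$ has length at most $2C\sqrt N$. It meets $\mathcal F$ within a fraction $2\|\boldsymbol\Gamma\boldsymbol u\|/(cN)$ of its length, and $\|\boldsymbol\Gamma\boldsymbol u\|\le3\sqrt N\operatorname{dist}(\boldsymbol u,\mathcal F)$. ∎

We now realize the two levels in turn. Let $Y$ be quantized, and suppose that for some $\eta>0$
$$\|G_1-Y_1\|^2<1-\beta-2\eta,\quad\text{and either }Y_0=0\text{ or }\mathbb E[G_0Y_0]>\sqrt\beta\|Y_0\|.\tag{11}$$
Let $Y^{j,i}(X,G_1)$ be the restriction of $Y$ to block $j$ and to cell $i$ of $G_0$. Denote its mean by $\bar Y^{j,i}$, and put $\kappa_{j,i}=\mathbb E(G_1-Y^{j,i}+\bar Y^{j,i})^2$.

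Consider arrays $\theta$ in which each row $(\theta_{n,i})_i$ is a probability vector and
$$\sum_{n,i}\theta_{n,i}\kappa_{j(n),i}\le(1-\beta-2\eta)N.$$
Each array defines functions $Y^{(n)}=\sum_i\theta_{n,i}Y^{j(n),i}$ and their vector of means $\bar{\boldsymbol Y}$. Let $\mathcal K_Y$ be the polytope of these mean vectors.

**Lemma 5:** Under (11), $\lceil\sqrt N\rceil$ queries produce an array with $\operatorname{dist}(\bar{\boldsymbol Y},\mathcal F)=o_P(\sqrt N)$. After any continuation of the history, and for a fresh signal $\boldsymbol x$, the vector
$$v_n=Y^{(n)}(\operatorname{sgn}x_n,g_n)-\bar Y_n\tag{12}$$
satisfies (9) with $c=\eta/3$.

*Proof:* Let row $n$ of $\theta$ indicate the cell of $g_n$. By the law of large numbers, this array meets the constraint w.h.p. If $Y_0=0$, then $\mathcal K_Y=\{0\}$ and no queries are needed. Otherwise its mean vector is a witness for $\mathcal K_Y$, and Lemma 4(i) applies.

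Given the earlier history, the entries in (12) are independent, centered and bounded. Hence $\mathbb E\|\Pi_{\mathcal L}\boldsymbol v\|^2=O(\dim\mathcal L)$. Convexity and Chebyshev's inequality give $\|\boldsymbol g-\boldsymbol v\|^2\le(1-\beta-\eta)N$ w.h.p. Expanding the square and using $\beta N+\|\boldsymbol v\|^2\ge2\sqrt{\beta N}\|\boldsymbol v\|$ yields (9). ∎

### D. Proof of Theorem 1(b)

Let $\rho<\rho^\star$, and let $\boldsymbol x^1,\dots,\boldsymbol x^k$ be independent signals. We construct $k$ approximate null vectors that together rule out every weight vector. The integer $k$ is large and fixed, and no constant $C$ below depends on it.

*Step 1: The common part.* Apply Lemma 1(iii) with $\max\{\rho,\bar\mu\}<\rho'<\rho^\star$. After quantizing and rescaling by (5), we obtain $D\in\mathcal D$ that satisfies (11) with $\beta=\rho$, and $|D|\le R$ for some $R$.

Lemma 5 gives functions $D^{(n)}$ with a mean vector $\boldsymbol m\in\mathcal K_D$ such that $\operatorname{dist}(\boldsymbol m,\mathcal Z)=o_P(\sqrt N)$. Define
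$$\gamma_\pm(x,e)=\tfrac12(\gamma(x,e)\pm e).$$
Both functions are convex in $e$. Since $D\in\mathcal D$, convexity gives
$$\mathbb E\gamma_\pm(X,D^{(n)})\le\pm m_n/2,\tag{13}$$
where the expectation is over $(X,G_1)$ in block $j(n)$.

Let $\nu$ be half the smallest nonzero number among the $p_j,q_j$. A sign is *frequent* at $n$ if at least $\nu k$ of the samples $x_n^a$ have that sign. Call $n$ *good* if every sign of positive probability is frequent there, and *bad* otherwise. By Chebyshev's inequality and independence over $n$, w.h.p. at most $CN/k$ indices are bad.

We claim that w.h.p. there is $\boldsymbol m'\in\mathcal Z$ with
$$\|\boldsymbol m-\boldsymbol m'\|\le C\sqrt{N/k},\qquad m_n'\ne0\ \Rightarrow\ \text{the sign opposite to }m_n'\text{ is frequent at }n.\tag{14}$$
If $D_0=0$, take $\boldsymbol m'=0$. Otherwise, set the bad coordinates of all vectors in $\mathcal K_D$ to zero. The resulting polytope is independent of $\mathbf A$. The witness from the proof of Lemma 5, modified in the same way, loses at most $CN/\sqrt k$ of its margin in (9).

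Lemma 4(ii) therefore gives a point $\boldsymbol m'$ of this polytope that lies in $\mathcal Z$ and obeys the distance bound. If $q_j=0$, then $D\le\gamma(X,D)$ on block $j$, so $m_n'\le0$ there. Likewise, $m_n'\ge0$ if $p_j=0$. This proves (14).

*Step 2: One vector for each signal.* We choose $\boldsymbol e^1,\dots,\boldsymbol e^k\in[-R,R]^N$ successively. Define the accumulated excess
$$\zeta_{n,\pm}^a=\Big(\sum_{a'<a}\big[\gamma_\pm(x_n^{a'},e_n^{a'})\mp m_n/2\big]\Big)^+.$$
At step $a$, impose the convex constraint
$$\sum_{n,\pm}\zeta_{n,\pm}^a\big[\gamma_\pm(x_n^a,e_n)\mp m_n/2\big]\le N.\tag{15}$$
The signal $\boldsymbol x^a$ has not been used in any query so far. By (13) and Chebyshev's inequality, $e_n=D^{(n)}(\operatorname{sgn}x_n^a,g_n)$ satisfies (15) w.h.p.

Put $\xi_n^a=\operatorname{sgn}x_n^a-(p_{j(n)}-q_{j(n)})$ and $\epsilon=\eta/30$. These entries are independent, centered and bounded by $2$. By Lemma 5, $\boldsymbol e-\boldsymbol m-\epsilon\boldsymbol\xi^a$ is thus a witness, with $c=\eta/6$, for the set
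$$\{\boldsymbol e-\boldsymbol m-\epsilon\boldsymbol\xi^a:\ \boldsymbol e\in[-R,R]^N\text{ satisfies (15)}\}.$$
Lemma 4(i) produces, w.h.p., a vector $\boldsymbol e^a$ satisfying (15) and
$$\operatorname{dist}(\boldsymbol e^a-\boldsymbol m-\epsilon\boldsymbol\xi^a,\mathcal Z)=o_P(\sqrt N).\tag{16}$$
The total number of queries is at most $(k+1)\lceil\sqrt N\rceil=o(N)$.

Since $((u+v)^+)^2\le(u^++v)^2$, constraint (15) gives $\|\boldsymbol\zeta^{a+1}\|^2\le\|\boldsymbol\zeta^a\|^2+(2+8R^2)N$. Hence
$$\|\boldsymbol\zeta^{k+1}\|\le C\sqrt{kN}.\tag{17}$$

*Step 3: Normalizing the certificates.* Suppose some $\boldsymbol w$ recovers all $k$ signals, with certificates $\boldsymbol s^a\in\mathcal R$. Put
$$\boldsymbol h=\frac1k\sum_a\boldsymbol s^a,\qquad\boldsymbol t^a=\boldsymbol s^a-\boldsymbol h,\qquad b_{n,\pm}=w_n\mp h_n\ge0.$$
Then $\boldsymbol h,\boldsymbol t^a\in\mathcal R$ and $\sum_a\boldsymbol t^a=0$. Moreover, $t_n^a\in[-b_{n,-},b_{n,+}]$, with $t_n^a=\pm b_{n,\pm}$ when $\operatorname{sgn}x_n^a=\pm1$. Let $f_n$ be the sum of $b_{n,\pm}$ over the signs that are frequent at $n$.

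Define $\mathcal C_n^a=\mathbb R$ if $n$ is bad. If $n$ is good, lies in a one-signed block and has $x_n^a=0$, let $\mathcal C_n^a$ be the half-line opposite to the sign of the block. In all other cases, let $\mathcal C_n^a=\{0\}$. These cones depend only on the signals, and $\operatorname{dist}(t_n^a,\mathcal C_n^a)\le f_n$.

By Lemma 1(ii), $\frac12\sum_{j\in O}\pi_j(1-\mu_j)<1-\rho$. For large $k$, Lemma 3 therefore gives
$$\sqrt N\|\boldsymbol t^a\|\le C\sum_nf_n\quad\text{for every }a.$$

If $\sum_nf_n=0$, all certificates coincide. They are relatively interior, so the $k$ supports then agree at every index with $w_n>0$. There are at least $N-M$ such indices. But the supports agree on a fraction of at most $\max_j[\mu_j^k+(1-\mu_j)^k]+o_P(1)$ of the indices, which is less than $1-\rho$ for large $k$.

We may thus rescale $\boldsymbol w$ so that
$$\sum_nf_n=N,\qquad\|\boldsymbol t^a\|\le C\sqrt N.\tag{18}$$

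*Step 4: The contradiction.* Take the inner product of the vector in (16) with $\boldsymbol t^a$ and average over $a$. Using $\sum_a\boldsymbol t^a=0$ and (18), we get
$$\frac1k\sum_a\langle\boldsymbol t^a,\boldsymbol e^a\rangle=\frac\epsilon k\sum_{a,n}t_n^a\operatorname{sgn}x_n^a+o_P(N)\ge\epsilon\nu N-o_P(N).\tag{19}$$
The error is uniform in $\boldsymbol w$, since Steps 1 and 2 did not involve $\boldsymbol w$.

For an upper bound, let $\Lambda=k^{1/4}$. Set $\hat b_{n,\pm}=b_{n,\pm}$ if the sign $\pm$ is frequent at $n$, and $\hat b_{n,\pm}=\min\{b_{n,\pm},\Lambda\}$ otherwise. For a frequent sign, $\nu b_{n,\pm}^2\le k^{-1}\sum_a(t_n^a)^2$. Hence $\|\hat{\boldsymbol b}_\pm\|\le C\Lambda\sqrt N$.

Clipping $t_n^a$ to $[-\hat b_{n,-},\hat b_{n,+}]$ changes it by at most $(t_n^a)^2/\Lambda$. Checking the three values of $\operatorname{sgn}x_n^a$ gives
$$t_n^ae_n^a\le\sum_\pm\hat b_{n,\pm}\gamma_\pm(x_n^a,e_n^a)+R(t_n^a)^2/\Lambda.$$
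Summing, and using (17) and (18), we obtain
$$\frac1k\sum_a\langle\boldsymbol t^a,\boldsymbol e^a\rangle\le\frac12\langle\boldsymbol m,\hat{\boldsymbol b}_+-\hat{\boldsymbol b}_-\rangle+\frac{C\Lambda N}{\sqrt k}+\frac{CN}\Lambda.\tag{20}$$

By (14), replacing $\boldsymbol m$ with $\boldsymbol m'$ costs at most $C\Lambda N/\sqrt k$. If $m_n'>0$, then $\hat b_{n,-}=w_n+h_n$ and $\hat b_{n,+}\le w_n-h_n$. The case $m_n'<0$ is symmetric. Therefore
$$\tfrac12\langle\boldsymbol m',\hat{\boldsymbol b}_+-\hat{\boldsymbol b}_-\rangle\le-\langle\boldsymbol m',\boldsymbol h\rangle=0.$$
Now (19) and (20) give $\epsilon\nu\le Ck^{-1/4}+o_P(1)$, which fails w.h.p. for large $k$. This proves the first assertion.

Finally, suppose a possibly randomized tuning rule succeeds with probability $P$. By Jensen's inequality, its weights recover $k$ independent signals with probability at least $P^k$. Hence $P\to0$. ∎

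## IV. Algorithmic Approach

### A. Tuning Strategy

Let $\rho>\rho^\star$. The weights are obtained as follows.

1. Choose a quantized pair $(W,S)$ satisfying (4). Replace it with $(W+\epsilon,S+\epsilon X)$, where $\epsilon>0$ is small enough to preserve (4).
2. Rescale $W,S,\epsilon$ together, using (5), so that $S$ satisfies (11) with $\beta=1-\rho$.
3. Run $\lceil\sqrt N\rceil$ steps of (10) with $\mathcal F=\mathcal R$ and $\mathcal K=\mathcal K_S$. Let $\boldsymbol h\in\mathcal K_S$ be the output, and $\theta$ an array representing it.
4. Set $w_n=\sum_i\theta_{n,i}W^{j(n),i}$, where $W^{j,i}$ is the value of $W$ on block $j$ and cell $i$.

The first two steps depend on neither $N$ nor $\mathbf A$. Each iteration in the third needs one projection onto the row space and one convex quadratic program with $O(N)$ variables. The weights lie in a fixed interval $[\epsilon,R]$, and no training signals are needed.

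### B. Proof of Theorem 1(a)

By Lemma 5, $\operatorname{dist}(\boldsymbol h,\mathcal R)=o_P(\sqrt N)$. Given a fresh signal, let $\mathcal Q$ be the set of $\boldsymbol s$ with
$$s_n=w_n\operatorname{sgn}x_n\ \text{ if }x_n\ne0,\qquad|s_n|\le w_n-\epsilon\ \text{ if }x_n=0.$$
The vector (12) is a witness for $\mathcal Q-\boldsymbol h$. By Lemma 4(i), some $\boldsymbol s\in\mathcal Q$ therefore satisfies $\operatorname{dist}(\boldsymbol s,\mathcal R)=o_P(\sqrt N)$.

Since $\rho>\bar\mu$, Lemma 3 applies to $\mathcal Z$ and to the subspace of vectors supported on the support of $\boldsymbol x$. Thus, for some $c>0$, w.h.p. every $\boldsymbol d\in\mathcal Z$ satisfies
$$\Phi(\boldsymbol d)\ge\langle\boldsymbol s,\boldsymbol d\rangle+\epsilon\sum_{n:x_n=0}|d_n|\ge c\sqrt N\|\boldsymbol d\|.\tag{21}$$
This proves (3).

With noise, write $\hat{\boldsymbol x}-\boldsymbol x=\boldsymbol d'+\boldsymbol d''$, where $\boldsymbol d'\in\mathcal R$ and $\boldsymbol d''\in\mathcal Z$. By convexity and (21), the penalty at $\hat{\boldsymbol x}$ exceeds that at $\boldsymbol x$ by at least $\sqrt N(c\|\boldsymbol d''\|-R\|\boldsymbol d'\|)$. Comparing the objective (2) at these two points gives
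$$\|\mathbf A\boldsymbol d'\|^2+c\sigma\sqrt N\|\boldsymbol d''\|\le2\|\boldsymbol z\|\|\mathbf A\boldsymbol d'\|+R\sigma\sqrt N\|\boldsymbol d'\|\le C\sigma\sqrt N\|\mathbf A\boldsymbol d'\|.$$
The last step uses $\|\boldsymbol z\|\le\sigma\sqrt N$, which holds w.h.p., and the bound on the singular values. It follows that $\|\mathbf A\boldsymbol d'\|$, $\|\boldsymbol d'\|$ and $\|\boldsymbol d''\|$ are all $O(\sigma\sqrt N)$. ∎

## V. Example of Non-Negative Signals

Suppose $q_j=0$ for all $j$. Then $\rho_{\rm low}$ equals
$$\rho_+=\sum_j\pi_j[\mu_j+\ell_j(\mu_j)].$$
For $J=1$, the numbers $\rho_+$ and $\rho_{\rm fix}$ are the Donoho–Tanner thresholds with and without a non-negativity constraint, respectively [7], [16]. The decoder (2) has no such constraint.

**Corollary 1:** For non-negative signals, $\rho^\star<\rho_{\rm fix}$. If $\rho_+\ge1/2$, then $\rho^\star=\rho_+$. If $\rho_+<1/2$, then $\rho_+<\rho^\star\le1/2$.

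*Proof:* Theorem 2 gives the first claim, and Lemma 1 gives $\rho_+\le\rho^\star\le\max\{1/2,\rho_+\}$. It remains to show that $\rho^\star=\rho_+$ implies $\rho_+\ge1/2$.

Take feasible values $\rho\downarrow\rho_+$, with solutions scaled so that $\|G_1-S_1\|^2<\rho$. By (6), $\|B_+\|$ stays bounded and $\mathbb E\psi(B_-)\to0$. Hence $\|B_-\|\to\infty$.

Now $S_0=(B_--B_+)/2$, and $B_-\ge0$ gives $\mathbb E[G_0B_-]\le\|B_-\|/\sqrt2$. Therefore
$$\limsup\frac{\mathbb E[G_0S_0]}{\|S_0\|}\le\frac1{\sqrt2}.$$
The first condition in (4) then yields $1-\rho_+\le1/2$. ∎

For an i.i.d. signal, $\rho_+=1/2$ at $\mu\approx0.28$. At $\mu=0.3$, tuning to the matrix lowers the threshold from about $0.65$ to $0.52$. At $\mu=0.5$, it lowers it from about $0.83$ to $0.70$.

The value $1/2$ has a geometric meaning. For $\rho>1/2$, the row space w.h.p. contains a strictly positive vector, a condition whose role in non-negative recovery was identified by Bruckstein, Elad and Zibulevsky [19]. Adding a large multiple of that vector to the weights acts as a sign constraint on the solutions of $\mathbf A\boldsymbol v=\boldsymbol y$. For $\rho<1/2$, w.h.p. no such vector exists. Corollary 1 shows that a strict gain survives nevertheless, and that the threshold then follows neither Donoho–Tanner curve.

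## VI. Conclusions

We determined the threshold of noiseless weighted $\ell_1$ recovery with weights tuned to the measuring matrix, for real signals with independent block priors and a uniformly distributed row space. The decoupled system has two noise terms, one of which the weights can observe. This lowers the threshold exactly when the signs are unbalanced in some block, and alternating projections find weights that attain the limit. The optimal distortion at a fixed noise level, and the corresponding thresholds for complex signals and other penalties, remain open.
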